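# Stein Self-Repulsive Dynamics with Growing Memory: Integration Rates of Every Order from Past Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a single Langevin chain, repelled from its own past, can integrate at any prescribed polynomial rate. The sampler is a version of the Stein self-repulsive dynamics of Ye, Ren and Liu in which the force exerted by a sample *grows* with its age. For any smooth positive un-normalized density on the $d$-dimensional torus, its first $N$ samples have discrepancy $N^{-1}$, up to logarithms. Their Cesàro means of order $s$ have worst-case error $N^{-s}$, up to logarithms, on functions of mixed smoothness $s$. The weights of these means are non-negative and do not depend on the target, the samples or the integrand. No quadrature rule has a better exponent. The sampler uses only the gradient of the potential, has no Metropolis correction, and takes polylogarithmic time per sample.

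## 1 Introduction

Markov chain Monte Carlo (MCMC) needs very little information about its target, but its averages converge only at rate $N^{-1/2}$, however smooth the integrand. Quasi-Monte Carlo rules reach $N^{-s}$, up to logarithms, on functions with $s$ derivatives in each variable (Dick, 2008). They are built for the uniform distribution.

Ye, Ren and Liu (2020) proposed to improve Langevin dynamics by pushing it away from its earlier samples with the velocity field of Stein variational gradient descent (SVGD; Liu and Wang, 2016). They proved consistency in a mean-field limit and observed larger effective sample sizes in experiments. This raises a basic question: *how much can a single chain gain from its past samples?*

Later work shows two kinds of gain. Self-repellent walks (Doshi et al., 2023) and score-repellent Monte Carlo (Hu et al., 2026) reduce the constant in front of $N^{-1/2}$. Cumulative repulsion gives errors near $N^{-1}$ on finite state spaces (Ding and Anantharam, 2026), and for finitely many eigenfunctions under a uniform target (Benaïm and Gauthier, 2017). Plain running averages can never beat $N^{-1}$, so this may look like the limit.

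We show that the $N^{-1}$ barrier comes only from stopping the average abruptly. We let the repulsion of a past sample be a polynomial of degree $p-1$ in its age. In a run of length $n$, with overwhelming probability, the samples then satisfy

$$
\left|\binom Ns^{-1}\sum_{k<N}\binom{N-1-k}{s-1}f(\theta_k)-\int f\,d\rho\right|\le\frac{(\log n)^{O(1)}}{N^{s}}\sum_{a\in\{0,\dots,s\}^d}\|\partial^af\|_{L^1}
$$

simultaneously for all $s\le p$, all $s\le N\le n$ and all $f$. The exponent $s$ does not depend on the dimension and is optimal among all $N$-point rules. Both the Monte Carlo error and the discretization bias are removed to this order. We know of no earlier MCMC method, with or without memory, whose averages with prescribed weights converge faster than $N^{-1}$.

The result is asymptotic in fixed dimension, and its logarithmic factors are large. We work on the torus. Some restriction of this kind is necessary: on $\mathbb R^d$, the unvisited tails limit a sampler to order one (Theorem 4.3).

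## 2 Background: Langevin Dynamics & Stein Repulsion

Let $\rho\propto e^{-V}$ be a probability density on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and write $\rho(f)=\int f\rho\,dx$.

**Langevin Dynamics.** One step of size $\eta$ is

$$
x\leftarrow x-\eta\nabla V(x)+\sqrt{2\eta}\,e,\qquad e\sim\mathcal N(0,I). \tag{1}
$$

**Stein Variational Gradient.** The Stein operator acts on vector fields by $\mathcal A\phi=\operatorname{div}\phi-\nabla V\cdot\phi$. Stein's identity says that $\rho(\mathcal A\phi)=0$. For a matrix-valued kernel $K(y,x)=\sum_\lambda\phi_\lambda(y)\phi_\lambda(x)^\top$ (Wang et al., 2019), a particle at $x$ generates the SVGD field

$$
g(y;\delta_x)=-K(y,x)\nabla V(x)+\operatorname{div}_xK(y,x)=\sum_\lambda\phi_\lambda(y)\,\mathcal A\phi_\lambda(x). \tag{2}
$$

Ye et al. (2020) add to the drift in (1) a multiple of this field, with a scalar kernel, averaged over a sliding window of thinned past samples.

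## 3 Stein Self-Repulsive Dynamics with Growing Memory

We make three changes. Older samples receive larger weights. The kernel is split into scales, each with its own strength. The repulsion is applied once per retained sample, as an implicit step.

Fix an order $p\ge1$ and a run length $n$. Let $\ell=\lceil\log_2n\rceil$, let $M$ be the smallest power of two with $M\ge\ell^{2d+1}$, and put $\Lambda=M^{d+1}$. All three are polylogarithmic in $n$.

**The Kernels.** Take a compactly supported orthonormal scaling function $\varphi$ and wavelet $\psi$ of class $C^{p+1}$, such that the moments of $\psi$ of orders $0,\dots,p+1$ vanish (Daubechies, 1992). Put $M_0=M$ and $M_j=2^{j-1}M$ for $j\ge1$. On the circle, level $0$ consists of the periodized functions $M^{1/2}\varphi(Mx-i)$. Level $j\ge1$ consists of the periodized functions $M_j^{1/2}\psi(M_jx-i)$.

Their tensor products $\psi_\lambda$ form an orthonormal basis of $L^2(\mathbb T^d)$. We write $\lambda\in\mathbf j$ if the levels of $\psi_\lambda$ are $\mathbf j=(j_1,\dots,j_d)$. The *block* $\mathbf j$ has $m_{\mathbf j}=\prod_iM_{j_i}$ elements. It is *active* if $|\mathbf j|:=\sum_ij_i\le\ell$. Define

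$$
\phi_\lambda=\begin{cases}\nabla\Delta^{-1}\psi_\lambda,&\lambda\in\mathbf 0,\\ (\partial_i^{-1}\psi_\lambda)\,\mathbf e_i,&\lambda\in\mathbf j\ne\mathbf 0.\end{cases}
$$

Here $\Delta^{-1}$ sends constants to zero, $i$ is the first coordinate maximizing $j_i$, and $\partial_i^{-1}$ is the compactly supported antiderivative. In both cases $\operatorname{div}\phi_\lambda=\psi_\lambda-\int\psi_\lambda$. Let $g_{\mathbf j}$ be the field (2) with the sum restricted to $\lambda\in\mathbf j$.

**The Memory.** In block $\mathbf j$, a sample of age $a$ has weight

$$
\alpha_{\mathbf j}(a)=b_{\mathbf j}\sum_{i=0}^{p-1}\binom{p-1}{i}\binom ai\gamma_{\mathbf j}^{\,i},\qquad b_{\mathbf j}=\frac{1}{\Lambda^{7}m_{\mathbf j}},\qquad\gamma_{\mathbf j}=\frac{b_{\mathbf j}}{\Lambda}.
$$

The repulsive field at time $k$ is

$$
v_k=\sum_{t<k}\ \sum_{|\mathbf j|\le\ell}\alpha_{\mathbf j}(k-1-t)\,g_{\mathbf j}(\,\cdot\,;\delta_{\theta_t}). \tag{3}
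$$

**The Algorithm.** Put $\eta=\Lambda^{-3}$ and $c_\eta=\ell/\eta$. Start from any point $\theta_{-1}$. For $k=0,\dots,n-1$:

1. Run $c_\eta$ steps of (1) from $\theta_{k-1}$, and call the result $\tilde\theta_k$.
2. Starting from $x=\tilde\theta_k$, repeat $x\leftarrow\tilde\theta_k+v_k(x)$ exactly $\ell$ times, and call the result $\theta_k$.

No parameter depends on $V$.

**Remark.** Each sample costs $c_\eta+1$ gradient evaluations. Only $O(M^d+\ell^d)$ active fields $\phi_\lambda$ have a given point in their support. Between visits to its support, the coefficient of $\phi_\lambda$ in (3) is a polynomial in $k$ of degree less than $p$, so it needs updating only at those visits. Counting an evaluation of $\phi_\lambda$ or $\psi_\lambda$ as one operation, the whole run takes time $n(\log n)^{O(1)}$.

**Remark.** Several ingredients come from earlier work. Feeding back iterated sums of past errors is the principle of higher-order sigma–delta quantization (Daubechies and DeVore, 2003), and herding (Welling, 2009) is a first-order relative. Dwivedi et al. (2019) use feedback on tensor Haar coefficients to thin independent uniform points to discrepancy near $N^{-1}$. Theirs is the closest construction to our case $p=1$, and it uses the known means of its test functions. Cesàro and smooth weights were used to accelerate averages along irrational rotations by Haselgrove (1961) and by Das and Yorke (2018).

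**Remark.** Fast rates for un-normalized targets are available if the weights may depend on the target. Examples are importance-weighted quasi-Monte Carlo and control functionals (Oates et al., 2019). With equal weights, Li et al. (2024) obtain kernel Stein discrepancy near $N^{-1}$ by selecting $N$ points out of $N^2$. Point sets and Markov chain paths of low discrepancy for non-uniform targets are known to exist (Aistleitner and Dick, 2014; Dick et al., 2016). Our samples are produced online, in nearly linear time, with the weights fixed beforehand.

**An Illustrative Example.** The following linear model is only a guide to the proof. Let $y_k$ be the value at $\theta_k$ of one test function with target mean zero. Suppose that a push of strength $q_k$ gives $y_k=-q_k+\varepsilon_k$, where $\varepsilon_k$ collects noise and bias.

A sliding window of total weight $\alpha$ divides the long-run average of $\varepsilon$ by $1+\alpha$, which improves only a constant. Now give age $a$ the weight $b(1+\gamma a)$. Then $u_k=\sum_{t<k}(k-1-t)y_t$ satisfies

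$$
D^2u+b\,Du+b\gamma\,u=\varepsilon,
$$

where $D$ is the forward difference. This is a damped oscillator, so $u$ stays bounded. The weights in $u_N$ sum to $\binom N2$, so the corresponding average of $y$ is $O(N^{-2})$.

The actual sampler must do this for about $n$ test functions at once. Their response is nonlinear, and they are coupled through the unknown density.

## 4 Theoretical Analysis

The argument has three steps.

1. One repulsive move changes the conditional density of the next sample from about $\rho$ to about $\rho(1-\mathcal Av_k)$.
2. The resulting feedback loop is stable in the supremum norm at all scales. Growth of the memory is a small perturbation of this loop.
3. Stability bounds the iterated sums of every $\mathcal A\phi_\lambda$. Solving the Stein equation transfers the bound to general integrands.

**Notations.** For an integer $s\ge1$, let $X_s$ be the mixed Sobolev space on $\mathbb T^d$ with norm

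$$
\|f\|_{X_s}=\sum_{a\in\{0,\dots,s\}^d}\|\partial^af\|_1 .
$$

Its elements are continuous, and it contains the usual $L^2$ and $L^\infty$ spaces of mixed smoothness $s$. For $N\ge s$, the Cesàro mean of order $s$ is the probability measure

$$
\mu_N^{(s)}=\binom Ns^{-1}\sum_{k<N}\binom{N-1-k}{s-1}\delta_{\theta_k}.
$$

Thus $\mu_N^{(1)}$ is the empirical measure. A *box* is a product of arcs. We write $Q_{\mathbf j}$ for the orthogonal projection onto block $\mathbf j$, and set

$$
\|q\|_*=\max_{|\mathbf j|\le\ell}\|Q_{\mathbf j}q\|_\infty .
$$

### 4.1 Assumptions

**Assumption 4.1 (Smoothness).** $V\in C^\infty(\mathbb T^d)$.

This is the only assumption, and the target may have any number of modes. Throughout, $n\ge n_0(d,p,V)$. Constants $c,C>0$ depend only on $d$, $p$, $V$ and the chosen wavelet.

### 4.2 Main Theorems

Proofs are in Appendix A. The first theorem says that the repulsion stays small, although its weights grow without bound.

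**Theorem 4.1 (Stability).** With probability at least $1-e^{-(\log n)^2}$, both of the following hold.

- $\|\operatorname{div}v_k\|_*\le\Lambda^{-2}$ for all $k\le n$.
- Every dyadic box of volume at most $2^{-\ell}$ contains at most $2\ell^2$ of the samples.

Our main result holds deterministically on this event.

**Theorem 4.2 (Rates of Every Order).** On the event of Theorem 4.1, for all $1\le s\le p$, all $s\le N\le n$ and all $f\in X_s$,

$$
\big|\mu_N^{(s)}(f)-\rho(f)\big|\le\frac{(\log n)^{54sd^2}}{N^s}\,\|f\|_{X_s}. \tag{4}
$$

Moreover, for all $1\le N\le n$,

$$
\sup_{\text{boxes }A}\big|\mu_N^{(1)}(A)-\rho(A)\big|\le\frac{(\log n)^{54d^2}}{N}. \tag{5}
$$

Other smooth weights work equally well, on any stretch of the trajectory.

**Corollary 4.1 (Windows and Stein Discrepancy).** The following hold on the same event, for $1\le s\le p$.

(i) For every $f\in X_s$ and every real sequence $(w_k)_{k\in\mathbb Z}$ supported in $\{0,\dots,n-s\}$,

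$$
\Big|\sum_kw_k\big(f(\theta_k)-\rho(f)\big)\Big|\le(\log n)^{54sd^2}\,\|D^sw\|_{\ell^1}\,\|f\|_{X_s}.
$$

(ii) For any fixed $C^\infty$ positive definite kernel, the kernel Stein discrepancy of $\mu_N^{(s)}$ is $O\big((\log n)^{54sd^2}N^{-s}\big)$.

For a window $w_k=N^{-1}W((k-k_0)/N)$ with $W\in C_c^s(0,1)$, we have $\|D^sw\|_{\ell^1}=O(N^{-s})$.

The next theorem uses standard arguments to show that the exponent is optimal, that non-constant weights are needed, and that higher orders cannot be reached on $\mathbb R^d$.

**Theorem 4.3 (Lower Bounds).**

(i) Every signed measure $\mu$ supported on $N$ points satisfies $\sup_{\|f\|_{X_s}\le1}|\mu(f)-\rho(f)|\ge cN^{-s}$.

(ii) Let $f(x)=e^{2\pi\mathrm ix_1}$. For every sequence of points and every $N\ge s$,

$$
\max_{N\le N'\le N+s}\big|\mu^{(s)}_{N'}(f)-\rho(f)\big|\ge cN^{-s}.
$$

(iii) On $\mathbb R^d$, let $V_0=|x|^2/2$, with density $\rho_0$. Fix $f\in C_c^\infty$ with $\rho_0(f)>0$, and fix $C_0\ge1$. Suppose that an algorithm sees its target only through $n$ gradient evaluations, and that under $V_0$ each evaluation point has law at most $C_0\rho_0$. Then there is $V_1$, with $V_1-V_0$ bounded in every $C^k$ uniformly in $n$, with the following property. For one of the two targets, the algorithm's error in estimating the mean of $f$ is at least $n^{-1-o(1)}$ with probability at least $1/4$.

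## 5 Extension to General Dynamics

Langevin dynamics enters the proofs through one property only. Let $\mathcal F_k$ be the history before $\tilde\theta_k$ is generated.

**Theorem 5.1 (General Base Samplers).** Replace step 1 of the algorithm by any procedure for which $\tilde\theta_k$ has, conditionally on $\mathcal F_k$, a density $\tilde p_k$ with

$$
\|\tilde p_k-\rho\|_\infty\le C_0\Lambda^{-3}. \tag{6}
$$

Then Theorems 4.1 and 4.2 and Corollary 4.1 remain true, with $n_0$ depending also on $C_0$.

The base sampler therefore needs only inverse-polylogarithmic accuracy. Its errors may be unknown and may depend on the past in an arbitrary way. Self-repulsion upgrades that accuracy to $n^{-p}$, up to logarithms.

## 6 Conclusion

On the torus, a single chain can gain enough from its past samples to match the best quadrature rules, up to logarithms, at every prescribed order. The memory that achieves this gives more weight to older samples. We have not optimized the logarithmic factors or tested the sampler numerically. Practical tuning, and the dependence of $n_0$ on the dimension and the target, remain open.

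## A Detailed Analysis

### A.1 Additional Notation

Inner products and adjoints refer to Lebesgue measure. Let $P=\sum_{|\mathbf j|\le\ell}Q_{\mathbf j}$, and let $E$ be the space of mean-zero functions in its range. Block $\mathbf 0$ contains the constants in its span, so each $Q_{\mathbf j}$ preserves $E$. There are at most $C\ell^d$ active blocks, and

$$
2^{|\mathbf j|}\le m_{\mathbf j}\le M^d2^{|\mathbf j|},\qquad \|q\|_\infty\le C\ell^d\|q\|_*\quad(q\in E).
$$

Define a linear operator $U$ by $U\psi_\lambda=\phi_\lambda$, and put $U_0=\nabla\Delta^{-1}$. Set

$$
Rh=\int h+\nabla V\cdot Uh,\qquad T=I-R,\qquad \Pi=PT^*\rho\,T\big|_E,\qquad B=\sum_{|\mathbf j|\le\ell}b_{\mathbf j}Q_{\mathbf j},
$$

where $\rho$ acts by multiplication. Then $T\psi_\lambda=\mathcal A\phi_\lambda$ and $T1=0$. Hence $PT^*$ takes values in $E$, and Stein's identity gives $T^*\rho=0$ for the function $\rho$. Let $R_0$ and $T_0$ be defined in the same way with $U_0$ in place of $U$.

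Finally, put

$$
y_k=\sum_{\lambda\text{ active}}\mathcal A\phi_\lambda(\theta_k)\,\psi_\lambda,\qquad q_k=\sum_{t<k}\sum_{|\mathbf j|\le\ell}\alpha_{\mathbf j}(k-1-t)\,Q_{\mathbf j}y_t .
$$

We have $\langle y_k,h\rangle=Th(\theta_k)$ for $h$ in the range of $P$. In particular $y_k,q_k\in E$. By (3), $v_k=Uq_k$ and $\operatorname{div}v_k=q_k$.

For a sequence $y$, write $(\Sigma y)_k=\sum_{t<k}y_t$. Then

$$
(\Sigma^sy)_N=\sum_{t<N}\binom{N-1-t}{s-1}y_t .
$$

### A.2 Technical Lemmas

**Lemma A.1 (Wavelet Estimates).** Let $X$ be any of $L^1,L^2,L^\infty,X_1,\dots,X_{p+1}$.

(a) $\|Q_{\mathbf j}\|_{X\to X}\le C$. For $1\le s\le p+1$,

$$
\sum_{\lambda\in\mathbf j}|\langle h,\psi_\lambda\rangle|\le Cm_{\mathbf j}^{1/2}\|Q_{\mathbf j}h\|_1,\qquad\|Q_{\mathbf j}h\|_1\le C2^{-s|\mathbf j|}\|h\|_{X_s}.
$$

(b) $U_0$ is compact on $X$, and $\|U-U_0\|_{X\to X}\le CM^{-1/2}$. Both $U_0$ and $U_0^*$ map $L^\infty$ boundedly into the Hölder space $C^{1/2}$.

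(c) For $q\in E$, $\|Uq\|_{C^1}\le CM\|q\|_*$ and $\|Uq\|_{C^2}\le CM^2n\|q\|_*$.

In particular, $T$ is bounded on each $X$ and $T^*$ is bounded on $L^\infty$, uniformly in $n$.

**Lemma A.2 (Stein Equation).** Let $X$ be $L^2$ or one of $X_1,\dots,X_{p+1}$. For $f\in X$, the equation $Th=f-\rho(f)$ has a unique mean-zero solution in $L^2$, and $\|h\|_X\le C\|f\|_X$. The operator $\Pi$ is self-adjoint on $E$, with $cI\preceq\Pi\preceq CI$.

**Lemma A.3 (One Repulsive Move).** Assume (6) and $\|q_k\|_*\le\Lambda^{-2}$. Conditionally on $\mathcal F_k$, the sample $\theta_k$ has a density bounded by $C$, and

$$
\big\|\mathbb E[y_k\mid\mathcal F_k]+\Pi q_k\big\|_*\le C\Lambda^{-3}.
$$

**Lemma A.4 (The Linear Loop).** Let $u_0=0$ and $u_{k+1}=u_k+B(r_k-\Pi u_k)$ for $k<k_1$, where $k_1\le n$ and $r_k\in E$. Then

$$
\max_{k\le k_1}\|u_k\|_*\le CM^{d/2}\ell^{d+1}\max_{k<k_1}\|r_k\|_*.
$$

**Lemma A.5 (Growing Memory).** There are $a_k\in E$ such that

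$$
q_{k+1}=q_k+B(y_k+a_k),\qquad\|a_k\|_*\le2^p\Lambda^{-1}\max_{t\le k}\|q_t\|_*.
$$

For every active block and $1\le s\le p$,

$$
\|Q_{\mathbf j}(\Sigma^sy)_N\|_\infty\le2^p\Lambda^{-1}\gamma_{\mathbf j}^{-s}\max_{t\le N}\|q_t\|_*.
$$

**Lemma A.6 (Langevin Accuracy).** Step 1 of the algorithm satisfies (6).

### A.3 Proof of Main Theorems

The first three proofs use step 1 only through (6), so they also prove Theorem 5.1.

#### A.3.1 Proof of Theorem 4.1

Let $\tau$ be the first $k$ with $\|q_k\|_*>\Lambda^{-2}$, or $n$ if that is smaller. The event $\{k<\tau\}$ belongs to $\mathcal F_k$.

**Bounding the noise.** Define elements of $E$ by

$$
\zeta_k=\big(y_k-\mathbb E[y_k\mid\mathcal F_k]\big)\mathbf 1_{k<\tau},\qquad z_0=0,\qquad z_{k+1}=(I-B)z_k+B\zeta_k .
$$

Fix $\lambda$ in an active block $\mathbf j$, and write $b=b_{\mathbf j}$ and $m=m_{\mathbf j}$. We have $\|T\psi_\lambda\|_\infty\le Cm^{1/2}$ and $\|T\psi_\lambda\|_2\le C$. With the density bound of Lemma A.3, this gives

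$$
|\langle\zeta_t,\psi_\lambda\rangle|\le Cm^{1/2},\qquad\mathbb E\big[\langle\zeta_t,\psi_\lambda\rangle^2\mid\mathcal F_t\big]\le C.
$$

For fixed $k$, the quantity

$$
m^{1/2}\langle z_k,\psi_\lambda\rangle=\sum_{t<k}m^{1/2}b(1-b)^{k-1-t}\langle\zeta_t,\psi_\lambda\rangle
$$

is a sum of martingale differences. Its increments and its total conditional variance are both at most $Cmb=C\Lambda^{-7}$.

By Freedman's inequality, a martingale with increments at most $\beta$ and total conditional variance at most $\sigma^2$ exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2\sigma^2+2\beta x))$. For $x=\Lambda^{-3}$ this is at most $2e^{-c\Lambda}$.

There are at most $n^3$ pairs $(k,\lambda)$. Within a block, the functions $\psi_\lambda$ have bounded overlap and size at most $Cm^{1/2}$. Hence, outside an event of probability $2n^3e^{-c\Lambda}$,

$$
\max_{k\le n}\|z_k\|_*\le C\Lambda^{-3}. \tag{7}
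$$

**Closing the loop.** Assume (7), and put $u_k=q_k-z_k$. By Lemma A.5, for $k<\tau$,

$$
u_{k+1}=u_k+B(r_k-\Pi u_k),\qquad r_k=(I-\Pi)z_k+\big(\mathbb E[y_k\mid\mathcal F_k]+\Pi q_k\big)+a_k .
$$

Since $\|\Pi z\|_*\le C\|z\|_\infty$, the first term of $r_k$ has norm at most $C\ell^d\Lambda^{-3}$. The other two have norm at most $C\Lambda^{-3}$, by Lemmas A.3 and A.5. Lemma A.4 now gives

$$
\max_{k\le\tau}\|q_k\|_*\le CM^{d/2}\ell^{2d+1}\Lambda^{-3}\le CM^{-d/2}\Lambda^{-2}<\Lambda^{-2}.
$$

Thus $\tau=n$, and the first assertion holds.

**Counting points.** There are at most $n^2$ dyadic boxes of volume $2^{-\ell}$. Fix one, and let $Z$ count its visits by $\theta_k$ with $k<\tau$. Each visit has conditional probability at most $C/n$, so $\mathbb Ee^Z\le(1+C/n)^n\le C$. Hence $\mathbb P(Z>2\ell^2)\le Ce^{-2\ell^2}$. Every smaller dyadic box lies in one of these boxes.

Since $\Lambda\ge\ell^6$, the total failure probability is at most

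$$
2n^3e^{-c\Lambda}+Cn^2e^{-2\ell^2}\le e^{-(\log n)^2}. \qquad\square
$$

#### A.3.2 Proof of Theorem 4.2

Write $S_N(g)=\sum_{k<N}\binom{N-1-k}{s-1}g(\theta_k)$. Let $f\in X_{\max(s,2)}$, and let $h$ solve $Th=f-\rho(f)$.

By Lemmas A.1(a) and A.2,

$$
\|Q_{\mathbf j}h\|_\infty\le Cm_{\mathbf j}\|Q_{\mathbf j}h\|_1\le CM^d2^{-|\mathbf j|}\|f\|_{X_2}.
$$

So $f-\rho(f)=\sum_{\mathbf j}TQ_{\mathbf j}h$, with uniform convergence.

**Active blocks.** Since $\gamma_{\mathbf j}^{-1}=\Lambda^8m_{\mathbf j}$, Lemma A.5 gives

$$
|S_N(TQ_{\mathbf j}h)|=\big|\langle Q_{\mathbf j}(\Sigma^sy)_N,Q_{\mathbf j}h\rangle\big|\le C\Lambda^{8s-3}m_{\mathbf j}^s\|Q_{\mathbf j}h\|_1\le C\Lambda^{8s-3}M^{ds}\|f\|_{X_s}.
$$

There are at most $C\ell^d$ active blocks, and $\ell^dM^{ds}\le\Lambda^s$. Their total contribution is therefore at most $C\Lambda^{9s-3}\|f\|_{X_s}$.

**Inactive blocks.** If $|\mathbf j|>\ell$ and $\lambda\in\mathbf j$, then $T\psi_\lambda=\psi_\lambda-\nabla V\cdot\phi_\lambda$ is bounded by $Cm_{\mathbf j}^{1/2}$. It is supported in $O(1)$ dyadic boxes of volume $1/m_{\mathbf j}\le2^{-\ell}$, which together contain $O(\ell^2)$ samples. By Lemma A.1(a),

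$$
|S_N(TQ_{\mathbf j}h)|\le Cn^{s-1}\ell^2m_{\mathbf j}\|Q_{\mathbf j}h\|_1 .
$$

Combining the two cases,

$$
|S_N(f-\rho(f))|\le C\Lambda^{9s-3}\|f\|_{X_s}+Cn^{s-1}\ell^2M^d\sum_{|\mathbf j|>\ell}2^{|\mathbf j|}\|Q_{\mathbf j}h\|_1 . \tag{8}
$$

**Orders $s\ge2$.** By Lemma A.1(a), the last sum is at most $C\ell^{d-1}n^{1-s}\|f\|_{X_s}$. Since $\ell^{d+1}M^d\le\Lambda$, we obtain

$$
\max_{N\le n}|S_N(f-\rho(f))|\le C\Lambda^{9s-3}\|f\|_{X_s}. \tag{9}
$$

**Order $s=1$.** Given a box $A$, smooth each of its arcs at scale $1/n$. This gives product functions $f_-\le\mathbf 1_A\le f_+$ with

$$
\rho(f_+-f_-)\le C/n,\qquad\|f_\pm\|_{X_1}\le C,\qquad\|f_\pm\|_{X_2}\le Cn^d.
$$

Apply Lemmas A.1(a) and A.2 in both $X_1$ and $X_2$. For $f_\pm$, the last sum in (8) is then at most

$$
C\sum_{\mathbf j}\min\big(1,n^d2^{-|\mathbf j|}\big)\le C\ell^d.
$$

Since $\ell^{d+2}M^d\le\Lambda$, it follows that $N|\mu_N^{(1)}(A)-\rho(A)|\le C\Lambda^6$.

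For smooth $f$ and $x\in[0,1)^d$,

$$
f(x)=\sum_{I\subseteq\{1,\dots,d\}}\int_{[0,1]^I}\partial^If(t_I,0)\prod_{i\in I}\mathbf 1_{t_i\le x_i}\,dt_I .
$$

The one-dimensional inequality $|g(0)|\le\|g\|_1+\|g'\|_1$, used in each variable outside $I$, gives $\|\partial^If(\cdot,0)\|_1\le\|f\|_{X_1}$. Thus the bound for boxes implies (9) for $s=1$ and smooth $f$. By density it holds on $X_1$.

Finally, $\binom Ns\ge(N/s)^s$ and $\Lambda\le C(\log n)^{6d^2}$. The spare factor $\Lambda^{-3}$ absorbs all constants for large $n$, which gives (4) and (5). $\square$

#### A.3.3 Proof of Corollary 4.1

We have $f(\theta_k)-\rho(f)=D^sS_k(f-\rho(f))$, with the difference taken in $k$. Summing by parts $s$ times and using (9) gives (i).

The kernel Stein discrepancy of $\mu$ is the supremum of $|\mu(\mathcal A\phi)|$ over the unit ball of the reproducing kernel Hilbert space. For a smooth kernel this ball is bounded in every $C^k$. Hence the functions $\mathcal A\phi$ are bounded in $X_s$, and (4) gives (ii). $\square$

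#### A.3.4 Proof of Theorem 4.3

(i) Split the first coordinate into $2N$ equal arcs. At least $N$ of them contain no node in their interior. On each of these, place a rescaled copy of a fixed non-negative smooth bump, of height $N^{-s}$. Their sum $f$ satisfies $\|f\|_{X_s}\le C$, $\mu(f)=0$ and $\rho(f)\ge cN^{-s}$.

(ii) We have $|f-\rho(f)|\ge1-|\rho(f)|>0$ everywhere. Since $D^sS_N(f-\rho(f))=f(\theta_N)-\rho(f)$, one of $S_N,\dots,S_{N+s}$ has modulus at least $2^{-s}(1-|\rho(f)|)$. Divide by $\binom{N'}s\le(2N)^s$.

(iii) Choose $t$ with $\rho_0(x_1>t)=1/(2C_0n)$. Let $\chi$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $V_1=V_0+\chi(x_1-t)$, with density $\rho_1$.

Run the algorithm on both targets with the same randomness. With probability at least $1/2$, no evaluation point has $x_1>t$, and the two outputs agree. For large $n$ the support of $f$ lies in $\{x_1<t\}$, so

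$$
\frac{\rho_1(f)}{\rho_0(f)}-1\ge(1-e^{-1})\,\rho_0(x_1>t+1)=n^{-1-o(1)}.
$$

When the outputs agree, at least one of them misses its target by half of $\rho_1(f)-\rho_0(f)$. $\square$

### A.4 Proof of Technical Lemmas

#### A.4.1 Proof of Lemma A.1

(a) For $\lambda\in\mathbf j$, the function $\psi_\lambda$ is bounded by $Cm_{\mathbf j}^{1/2}$ and is supported in a box with sides $C/M_{j_i}$. Within a block these boxes have bounded overlap. This gives the bounds on $L^1$, $L^2$ and $L^\infty$, and the coefficient estimate.

The first $p+1$ antiderivatives of $\psi$ are compactly supported. Integrate by parts $s$ times in each coordinate with $j_i\ge1$. Each such coordinate gains a factor $M_{j_i}^{-s}\le2^{-sj_i}$, which gives the estimate for $\|Q_{\mathbf j}h\|_1$.

For boundedness on $X_s$, it suffices by Fubini's theorem to show in one dimension that

$$
\|\partial^aQ_jh\|_1\le C\|\partial^ah\|_1,\qquad a\le p+1.
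$$

For $j\ge1$ this follows from

$$
\partial^aQ_jh=(-1)^a\sum_{\lambda\in j}\langle\partial^ah,\partial^{-a}\psi_\lambda\rangle\,\partial^a\psi_\lambda . \tag{10}
$$

For $j=0$ and $a\ge1$, the projection locally reproduces polynomials of degree less than $a$. On each interval $J$ of length $1/M$, subtract a Taylor polynomial $\pi$ of $h$ of degree $a-1$. With $J'$ a fixed dilate of $J$,

$$
\|\partial^aQ_0h\|_{L^1(J)}\le CM^a\|h-\pi\|_{L^1(J')}\le C\|\partial^ah\|_{L^1(J')}.
$$

Now sum over $J$.

(b) For $\mathbf j\ne\mathbf 0$, put $\bar M_{\mathbf j}=\max_iM_{j_i}$. Replacing the last factor in (10) by $\partial^{a-1}\psi_\lambda$, in the coordinate that defines $\phi_\lambda$, shows that

$$
\|UQ_{\mathbf j}\|_{X\to X}\le C/\bar M_{\mathbf j}.
$$

The operator $U_0$ is convolution with the gradient $G$ of the periodic Green function. Away from the origin, $|G(x)|\le C|x|^{1-d}$ and $|\nabla G(x)|\le C|x|^{-d}$. Since $G$ is an $L^1$ limit of trigonometric polynomials, $U_0$ is compact on $X$.

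A smooth cutoff at a small radius $t$ splits $G=G_1+G_2$ with

$$
\|G_1\|_1\le Ct,\qquad\|\nabla G_2\|_1\le C\log(1/t).
$$

Taking $t=|x-x'|$ gives the Hölder bounds.

Next take $t=1/\bar M_{\mathbf j}$. Use $Q_{\mathbf j}=\operatorname{div}UQ_{\mathbf j}$ to move one derivative onto $G_2$. This gives $\|U_0Q_{\mathbf j}\|_{X\to X}\le C\bar M_{\mathbf j}^{-1/2}$. The operators $U$ and $U_0$ agree on block $\mathbf 0$, so

$$
\|U-U_0\|_{X\to X}\le C\sum_{\mathbf j\ne\mathbf 0}\bar M_{\mathbf j}^{-1/2}\le CM^{-1/2}.
$$

(c) Let $a\in\{1,2\}$. For $\lambda\in\mathbf j\ne\mathbf 0$, we have

$$
\|\phi_\lambda\|_{C^a}\le Cm_{\mathbf j}^{1/2}\bar M_{\mathbf j}^{a-1},\qquad|\langle q,\psi_\lambda\rangle|\le Cm_{\mathbf j}^{-1/2}\|q\|_*.
$$

The first bound holds because the antiderivative is taken in the finest direction. By bounded overlap, $\|UQ_{\mathbf j}q\|_{C^a}\le C\bar M_{\mathbf j}^{a-1}\|q\|_*$.

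Since $U_0$ commutes with derivatives, $\|UQ_{\mathbf 0}q\|_{C^a}\le CM^a\|q\|_*$. Sum over the active blocks, using $\bar M_{\mathbf j}\le Mn$ and $\ell^d\le M$. $\square$

#### A.4.2 Proof of Lemma A.2

By Lemma A.1(b), $T_0$ is the identity minus a compact operator on $X$, so it is Fredholm of index zero.

If $T_0h=0$, then $u=\Delta^{-1}h\in H^2$ satisfies $\mathcal A\nabla u=0$. Multiplying by $u\rho$ and integrating gives $\rho(|\nabla u|^2)=0$, so $h$ is constant. The range of $T_0$ therefore has codimension one. By Stein's identity it equals $\{g\in X:\rho(g)=0\}$.

Thus $T_0$ is an isomorphism from the mean-zero functions of $X$ onto this subspace, and it does not depend on $n$. The operator $T$ maps into the same subspace, and $\|T-T_0\|\le CM^{-1/2}$. For large $n$ it is therefore an isomorphism with uniformly bounded inverse. The solutions in the different spaces coincide, because $X_s\subset L^2$.

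The last assertion follows from $\langle q,\Pi q'\rangle=\int Tq\,Tq'\,\rho\,dx$ and $c\le\rho\le C$. $\square$

#### A.4.3 Proof of Lemma A.3

Condition on $\mathcal F_k$ and write $v=v_k$. By Lemma A.1(c),

$$
\kappa:=\|v\|_{C^1}\le CM\Lambda^{-2}\le\tfrac18,\qquad\|v\|_{C^2}\le Cn .
$$

Let $F_0=\mathrm{id}$ and $F_{i+1}=\mathrm{id}+v\circ F_i$, so that $\theta_k=F_\ell(\tilde\theta_k)$. By induction, $\|\nabla F_i\|_\infty\le2$ and $\|F_{i+1}-F_i\|_\infty\le\kappa^{i+1}$. The chain rule gives

$$
\|\nabla(F_{i+1}-F_i)\|_\infty\le\kappa\,\|\nabla(F_i-F_{i-1})\|_\infty+Cn\kappa^i .
$$

Hence $\|F_{\ell+1}-F_\ell\|_{C^1}\le Cn\ell\,8^{-\ell}\le1/n$.

It follows that $(\mathrm{id}-v)\circ F_\ell=\mathrm{id}+F_\ell-F_{\ell+1}$ is a diffeomorphism within $1/n$ of the identity in $C^1$. By (6), the point $\theta_k-v(\theta_k)$ has a density $p'$ with $\|p'-\rho\|_\infty\le C\Lambda^{-3}$.

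The map $\mathrm{id}-v$ is also a diffeomorphism. So $\theta_k$ has density

$$
p_k(x)=p'(x-v(x))\det(I-\nabla v(x))=\rho(x)\big(1-\mathcal Av(x)\big)+O(\Lambda^{-3}+\kappa^2),
$$

uniformly in $x$. In particular $p_k\le C$.

We have $\kappa^2\le C\Lambda^{-3}$, because $M^2\le\Lambda$. Also $\mathcal Av=Tq_k$ and $\mathbb E[y_k\mid\mathcal F_k]=PT^*p_k$. The conclusion follows from $T^*\rho=0$ and the boundedness of $Q_{\mathbf j}T^*$ on $L^\infty$. $\square$

#### A.4.4 Proof of Lemma A.4

Put $r^*=\max_{k<k_1}\|r_k\|_*$ and $u^*=\max_{k\le k_1}\|u_k\|_*$.

**The coarse block.** The operator $Y=\Pi^{1/2}B\Pi^{1/2}$ on $E$ satisfies $0\preceq Y\preceq I$, and

$$
(I-B\Pi)^tB=\Pi^{-1/2}(I-Y)^tY\,\Pi^{-1/2}.
$$

By Lemma A.2 and the spectral theorem, this has $L^2$ operator norm at most $C/(t+1)$. Since $u_k=\sum_{t<k}(I-B\Pi)^tBr_{k-1-t}$, we get $\|u_k\|_2\le C\ell^{d+1}r^*$. Therefore

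$$
\|Q_{\mathbf 0}u_k\|_\infty\le CM^{d/2}\|u_k\|_2\le CM^{d/2}\ell^{d+1}r^*. \tag{11}
$$

**The other blocks.** We claim that, for active $\mathbf j\ne\mathbf 0$ and $u\in E$,

$$
\|Q_{\mathbf j}\Pi u-\rho\,Q_{\mathbf j}u\|_\infty\le CM^{-1/2}\|u\|_\infty . \tag{12}
$$

The kernel of $Q_{\mathbf j}$ vanishes at distances beyond $C/M$ and has uniformly bounded $L^1$ norm in each variable. Also $Q_{\mathbf j}1=0$. Hence

$$
\|Q_{\mathbf j}(\rho u)-\rho\,Q_{\mathbf j}u\|_\infty\le CM^{-1}\|u\|_\infty,\qquad\|Q_{\mathbf j}g\|_\infty\le CM^{-1/2}\|g\|_{C^{1/2}}.
$$

Now

$$
T^*(\rho\,Tu)=\rho u-\rho\,Ru-R^*(\rho\,Tu).
$$

By Lemma A.1(b) on $L^\infty$ and $L^1$, replacing $R$ and $R^*$ by $R_0$ and $R_0^*$ in the last two terms changes them by at most $CM^{-1/2}\|u\|_\infty$. After this replacement, both terms have $C^{1/2}$ norm at most $C\|u\|_\infty$. This proves (12).

Since $M^{-1/2}\ell^d\le\ell^{-1/2}$, the recursion gives, pointwise,

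$$
|Q_{\mathbf j}u_{k+1}|\le(1-b_{\mathbf j}\rho)\,|Q_{\mathbf j}u_k|+b_{\mathbf j}\big(r^*+C\ell^{-1/2}u^*\big).
$$

As $\rho\ge c$, it follows that $\|Q_{\mathbf j}u_k\|_\infty\le Cr^*+u^*/2$ for large $n$. Together with (11), this proves the lemma. $\square$

#### A.4.5 Proof of Lemma A.5

Work in one block and drop its index. By the definition of $\alpha$,

$$
q=b\,\Sigma\,(I+\gamma\Sigma)^{p-1}y .
$$

All operators below are causal convolutions of sequences, so they commute. Put $H=(I+\gamma\Sigma)^{-1}$ and $J=I-H=\gamma\Sigma H$. Explicitly,

$$
(Jx)_k=\gamma\sum_{t<k}(1-\gamma)^{k-1-t}x_t .
$$

So $\|J\|\le1$ and $\|H\|\le2$ for the supremum norm on any initial time interval.

We have $b\Sigma y=H^{p-1}q$ and $I-H^{p-1}=\gamma\Sigma\sum_{i=1}^{p-1}H^i$. Since $\gamma/b=\Lambda^{-1}$,

$$
q=b\Sigma\Big(y+\Lambda^{-1}\sum_{i=1}^{p-1}H^iq\Big).
$$

This is the first assertion, with $a=\Lambda^{-1}\sum_{i=1}^{p-1}H^iq$. The second follows from

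$$
\Sigma^sy=b^{-1}\Sigma^{s-1}H^{p-1}q=\Lambda^{-1}\gamma^{-s}J^{s-1}H^{p-s}q . \qquad\square
$$

#### A.4.6 Proof of Lemma A.6

We use the following case of the estimate of Gobet and Labart (2008). Consider a diffusion on $\mathbb R^d$ with constant non-degenerate diffusion matrix and a smooth drift that is bounded together with its derivatives. At time one, its transition density differs from that of its Euler scheme with $1/\eta\in\mathbb N$ steps by at most $C\eta e^{-c|x-y|^2}$.

Let $\mathsf P$ be the time-one kernel of the Langevin diffusion on the torus, and let $\mathsf P_\eta$ be the kernel of $1/\eta$ steps of (1). Summing the estimate over periods shows that their densities differ by at most $C\eta$.

The kernel $\mathsf P$ preserves $\rho$, and its density is bounded above and below by positive constants. So there is $\beta<1$ such that, for every probability measure $\nu$,

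$$
\|\nu\mathsf P_\eta-\rho\|_{\mathrm{TV}}\le C\eta+\beta\|\nu-\rho\|_{\mathrm{TV}},\qquad\|\nu\mathsf P_\eta-\rho\|_\infty\le C\eta+C\|\nu-\rho\|_{\mathrm{TV}} .
$$

Apply the first inequality $\ell-1$ times and the second once. Since $\beta^\ell\le n^{-c}$, this gives

$$
\|\tilde p_k-\rho\|_\infty\le C(\eta+\beta^{\ell-1})\le C\Lambda^{-3}. \qquad\square
$$
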